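# Exponential Time Lower Bounds for Group Strategyproof Cost Sharing

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A company that serves customers over a shared network must decide whom to serve and what to charge, knowing only what the customers choose to report. Jain and Vazirani [8] asked for mechanisms that do this in polynomial time while being group strategyproof and budget balanced. For the Steiner tree game they met two obstacles: an optimal tree is **NP**-hard to find, and the core may be empty. They overcame both with an approximation algorithm. Their tool was a *cross-monotonic* cost sharing method, one under which no user's share rises when others join. Moulin and Shenker [10, 11] had shown that every such method yields a group strategyproof mechanism.

In this paper we exhibit a third obstacle, which remains when the other two are absent. We construct Steiner tree games on $n$ users in which every coalition has an optimal tree and a core allocation computable in polynomial time. Each of these games has a budget balanced, group strategyproof mechanism. Yet *every* such mechanism needs time $2^{n^{\Omega(1)}}$ in the worst case (Section 4). The bound rests on no complexity assumption, and the mechanism is not required to be cross-monotonic. If it may overcharge by a factor $1+n^{-c}$, for a suitable constant $c$, running it on a similar family is still **PSPACE**-hard (Section 5). We prove nothing about constant factors.

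These results concern deterministic mechanisms and the notion of group strategyproofness used in [8]. As in [7, 16], we assume that a user can refuse the service. Without this assumption there is a degenerate mechanism for every game, in which one user pays for everybody [7]. If only strategyproofness is required, it suffices to offer each user in turn her incremental cost.

The same technique applies to two questions from the last section of [8]. The first concerns the minimum spanning tree game, where cross-monotonic methods are easy to find [8, 12]. Jain and Vazirani asked how hard it is to compute the largest and the smallest share that such a method can give to a specified user, and suggested that the problem is **NP**-hard. We show that computing the largest share is **EXP**-complete, even for metric costs (Section 6). The smallest share remains open.

The second question asks for the corner points of the polytope of cross-monotonic methods, in particular when the cost of a coalition depends only on its size. We show that even when every nonempty coalition costs 1, a single share at a corner point can require $2^{\Theta(n)}$ bits (Section 7).

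Earlier lower bounds for cost sharing show that good methods or mechanisms do not exist. Immorlica, Mahdian and Mirrokni [7] proved such bounds for cross-monotonic methods in covering and facility location games. Könemann et al. [9] proved that factor 2 is optimal for such methods in the Steiner tree game. Pountourakis and Vidali [16] characterized all group strategyproof mechanisms and found games with no approximately budget balanced one. The known separations between truthfulness and efficient computation, such as [3, 14], concern the approximation of an **NP**-hard welfare problem. They rely on complexity assumptions or on restricted access to the input.

Games that have a cross-monotonic method were characterized by Sprumont [18] and by Norde and Reijnierse [13], through conditions of exponential size. For vertex cover games there is a polynomial time test [19]. For spanning tree games, computing the nucleolus is **NP**-hard [4]. For the constant cost function, the polytope was known to have many nonintegral corner points [6].

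Our proofs start from a public good with polynomially many prescribed lower bounds on shares. We show in Section 3 that these bounds can simulate an exponentially long computation, with coalitions serving as memory addresses. To reach arbitrary mechanisms, we then replace each user by a pair. Group strategyproofness forces the total payments of the pairs to be cross-monotonic.

## 2. THE MODEL

A *game* is a set $U$ of users with a cost function $C$, where $C(\emptyset)=0$. A *scheme* $x$ assigns a real number $x(S,i)$ to every $i\in S\subseteq U$, and we write $x(S,A)=\sum_{i\in A}x(S,i)$. It is *cross-monotonic* if $x(S,i)\ge x(T,i)$ whenever $i\in S\subseteq T$. A *method* for $C$ is a nonnegative cross-monotonic scheme with $x(S,S)=C(S)$ for all $S$. We write $S+i$ and $S-i$ for adding and removing a user, and $[\,\cdot\,]$ for an indicator.

In the *Steiner tree game*, the users are some of the nodes of a rooted graph with edge costs, and $C(S)$ is the cost of a cheapest tree containing $S$ and the root. In the *minimum spanning tree game*, the graph is complete and the tree may use no other nodes. In the *public good game*, every nonempty coalition has the same cost $K$.

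A *mechanism* maps a vector of real bids to a served set $S$ and to payments. A user with utility $u_i\in\mathbb R$ who is served at price $p$ has benefit $u_i-p$. An unserved user has benefit 0. We always require the following.

1. **No Positive Transfers.** Payments are nonnegative.
2. **Voluntary Participation.** Unserved users pay nothing, and served users pay at most their bids. In particular, a negative bid refuses the service.
3. **Consumer Sovereignty.** Each user has a bid that guarantees service.

The mechanism is *group strategyproof* if no coalition can misreport so that one member gains and none loses. It is *$\alpha$-budget balanced* if the payments always total between $C(S)$ and $\alpha C(S)$, and *budget balanced* if $\alpha=1$.

We use two known facts. Every method yields a budget balanced, group strategyproof mechanism [10, 11]. In every group strategyproof mechanism, the payments depend only on the served set [7, 16], so they form a scheme $\xi$.

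Call a bid *high* if it exceeds every possible payment. By strategyproofness, a high bidder is served. Thus one run of the mechanism, with high bids in $S$ and bids $-1$ elsewhere, reveals $\xi(S,\cdot)$.

For distinct $i,j\in S$, say that $i$ *hurts* $j$ at $S$ if $\xi(S,j)>\xi(S-i,j)$, and *helps* $j$ if $\xi(S,j)<\xi(S-i,j)$. The next lemma is from [7, 16]. We include its short proof.

**LEMMA 1.** *In a group strategyproof mechanism, suppose $i$ hurts $j$ at $S$. Then (a) $i$ helps nobody at $S$, and (b) $\xi(S,i)=\xi(S-j,i)$.*

PROOF. Utilities not specified below are high in $S$ and $-1$ elsewhere.

(a) Give $i$ utility $\xi(S,i)$. She can bring about either $S$ or $S-i$, and is indifferent between them. If she helps some $k$, then one of $j,k$ gains by colluding with her.

(b) Let $p=\xi(S,i)$, $p'=\xi(S-j,i)$, $q=\xi(S,j)$ and $q'=\xi(S-i,j)<q$. The pair $i,j$ can bring about any of its four outcomes, so the truthful outcome is Pareto optimal for the pair.

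Suppose $p<p'$, and give $i$ a utility in $(p,p')$. If the utility of $j$ is in $(q',q)$, then $j$ is served and $i$ is not. The same must hold when the utility of $j$ is high, since she can still obtain the price $q'$. But then $i$ gains by bidding high.

Suppose $p>p'$. At utilities $(p,q)$ exactly one of the two is served; by symmetry, say $i$. At utilities $(p,\text{high})$, Pareto optimality forces $j$ to be served without $i$. So $j$ gains by bidding high at $(p,q)$. □

## 3. THE PUBLIC GOOD GAME

We first describe exponentially large linear programs in a compact form. A *system* has $m$ *positions*, and its *addresses* are the strings $\sigma\in\{0,1\}^m$. It has a list of *unknowns* $k$, each with a nonempty set $J_k$ of positions. An assignment gives numbers $z_k(\sigma)\in[0,1]$ that depend only on the bits of $\sigma$ in $J_k$. The *literals* $k^+$ and $k^-$ have values $z_k(\sigma)$ and $1-z_k(\sigma)$.

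A *constraint* $c$ consists of a partial address $\pi_c$, a set $L_c$ of literals, and a threshold $b_c\in\{\frac12,1,2\}$. It requires the values of the literals in $L_c$ to total at least $b_c$ at every address extending $\pi_c$. A *solution* satisfies all constraints. An *$\varepsilon$-solution* violates each by at most $\varepsilon$.

Systems are a fractional version of dependency quantified formulas [15], and the following encoding adapts the usual one by Horn rules [2]. Consider a machine with $m\ge2$ binary tape cells. Each nonhalting state has two moves and one of the operations
$$\max(a,b),\qquad \max(0,a+b-1),\qquad (a+b)/2,\qquad a/2 .$$
Accepting configurations have *value* 1 and rejecting ones have value 0. Any other configuration has the value obtained by applying its operation to the values of its two successors. We take the least such valuation.

For each state $q$ and head position $t$, create unknowns $Z_{q,t}$ and $Z^\circ_{q,t}$ that depend on all positions. For each symbol $a$, create $Z^1_{q,t,a}$ and $Z^2_{q,t,a}$ that depend on all positions except $t$. Omitting the subscripts $q,t,a$, impose the following constraints.

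- $Z\ge Z^\circ$ always, and $Z\ge1$ if $q$ is accepting.
- $Z^i\ge Z_{q',t'}$ when $\sigma_t=b$, if move $i$ on $(q,a)$ writes $b$, enters $q'$, and takes the head to $t'$.
- When $\sigma_t=a$, according to the operation of $q$: $Z\ge Z^1$ and $Z\ge Z^2$; or $Z\ge Z^1+Z^2-1$; or $Z+Z^\circ\ge Z^1+Z^2$; or $Z+Z^\circ\ge Z^1$.

Each has the required form. For a fixed machine there are $O(m)$ unknowns and constraints. The values of the configurations give a solution, with $Z^\circ=Z$. In any solution, $Z_{q,t}(\sigma)$ is at least the result of applying the operation of $q$ to the numbers $Z$ of the successors. Hence it is at least the value of the configuration $(q,t,\sigma)$.

**LEMMA 2.** *Let $L\in\mathbf{EXP}$. From an input $\omega$ one can construct in polynomial time:*

*(a) a system that has a solution iff $\omega\notin L$;*

*(b) a system that has a solution, together with $k$ and $\sigma$, such that $z_k(\sigma)=[\omega\in L]$ in every solution.*

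PROOF. Both $L$ and its complement are accepted by alternating machines in polynomial space [1]. These use the first two operations, and their values are 0 or 1. For (a), encode the machine for $L$ and require $Z\le0$ at the initial configuration. For (b), encode both machines on the same addresses, with the same initial tape. Require their two initial unknowns to total at most 1. □

A *floor* in a public good game on users $Q$ is a triple $(T,u,\lambda)$ with $u\in T\subseteq Q$ and $0\le\lambda\le K$. It demands $x(T,u)\ge\lambda$. A list of floors is *feasible* if some method meets all of them.

A cross-monotonic scheme *meets the floors within $\varepsilon$* if each floor, and each equation $x(S,S)=K$ for $S\neq\emptyset$, holds up to $\varepsilon$. For $\varepsilon=0$ such a scheme is a method, since $x(S,i)\ge K-x(S-i,S-i)\ge0$.

We now translate a system into floors. There are two *address users* for each position, one for each bit. We write $\bar a$ for the partner of the address user $a$, and identify an address with a set of $m$ address users. The *special users* are the set $P$ of all literals, a *guard* $e$, and one user for each constraint $c$. Together these form a set $W$. Let $Q=W+f$, where $f$ is one further user.

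The *groups* are $G_k=\{k^+,k^-\}$ and $G_0=\{e\}$, where $J_0$ is the set of all positions. Let $\sigma_k$ be the part of $\sigma$ in $J_k$. Let $T_k$ consist of $G_k$ and all address users at positions in $J_k$. Put
$$\eta=|P|\ge2,\qquad \kappa=m\eta+2,\qquad H=\kappa+2\eta,\qquad B=(2m+1)H,\qquad K=|Q|B .$$
For a constraint $c$, put $\kappa_c=m\eta+b_c$ and $D_c=P\cup\{c,e\}$. Let $\eta_c(a)=2\eta$ if $a$ contradicts $\pi_c$, and $\eta_c(a)=\eta$ otherwise.

For $S\subseteq W$ write $y(S,i)=x(S+f,i)$ and $Y(S)=y(S,S)$. A lower bound on $y(T,u)$ is a floor. An upper bound on $Y(T)$ is a floor for $f$. We impose:

- **(F1)** $y(W,i)\ge B$ for every special user $i$.
- **(F2)** $y(T_k-\bar a,a)\ge2H$ for every group $G_k$ and address user $a\in T_k$. Also $Y(T_k)\le2H|J_k|+2B+1$ for $k\ne0$, and $Y(T_0)\le2Hm+B$.
- **(F3)** For every $c$: $Y(\{c\})\le B$; $Y(\{c,a\})\le B+\eta_c(a)$ for address users $a$; and $Y(\{c,p\})\le2B$ for $p\in P\setminus L_c$.
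- **(F4)** For every $c$: $y(D_c,p)\ge B+1$ for $p\in L_c$, and $y(D_c,e)\ge B+\kappa_c-|L_c|$.

There are $O(|Q|^2)$ floors. All their numbers are half-integers bounded by a polynomial in $|Q|$.

**THEOREM 3.** *(a) If $x$ is a method meeting these floors, then*
$$z_k(\sigma)=y(\sigma_k\cup G_k,\,k^+)-B \tag{1}$$
*is a solution of the system. If $x$ meets the floors within $\varepsilon$, then these numbers, truncated to $[0,1]$, form an $O(|Q|^2\varepsilon)$-solution.*

*(b) Every solution arises by (1) from a method meeting the floors.*

*Consequently, deciding whether a list of floors is feasible is **EXP**-hard.*

PROOF. (a) The function $Y(S)=K-x(S+f,f)$ is nondecreasing, so its upper bounds pass to subsets. Lower bounds on shares also pass to subsets.

For $p\in G_k$ put $z_p=y(\sigma_k\cup G_k,p)-B$, which is nonnegative by (F1). By (F2), $z_{k^+}+z_{k^-}\le1$ and $y(\sigma+e,e)\le B$. Thus (1) is an assignment, and the value of each literal $p$ is at least $z_p$.

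Let $\sigma$ extend $\pi_c$. By (F1) and (F4),
$$Y(\sigma\cup D_c)\ge Y(D_c)\ge|D_c|B+m\eta+b_c .$$
Now bound each share in $\sigma\cup D_c$ from above. By (F1) and (F3), each address user pays at most $\eta$, while $c$ and the literals outside $L_c$ pay at most $B$ each. The guard pays at most $B$, and $p\in L_c$ pays at most $B+z_p$. Hence $\sum_{p\in L_c}z_p\ge b_c$.

With error $\varepsilon$, each of these $O(|Q|)$ bounds uses $O(|Q|)$ floors and balance equations. This gives the stated error.

(b) Fix a solution. Call a set $A$ of address users *doubled* if it contains both users of some position. For $p\in G_k$ with $k\neq 0$, define $z_p(A)=1$ if $A$ misses a position of $J_k$. Otherwise let $z_p(A)=0$ if $A$ is doubled, and let $z_p(A)$ be the value of $p$ at $A$ if it is not. This function is nonincreasing in $A$. Put
$$\psi_c(A)=\sum_{a\in A}\eta_c(a)+\sum_{p\in L_c}z_p(A).$$
Since $\eta\ge|L_c|$, the function $\psi_c$ is nondecreasing.

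If $A$ meets every position, then $\psi_c(A)\ge\kappa_c$. Indeed, either $A$ is an address extending $\pi_c$ and the constraint applies, or the first sum is at least $(m+1)\eta$.

We define $y(S,\cdot)$ for $S\subseteq W$ with address part $A$. Every special user pays $B$. In addition, users pay the following *extras*, where $\mu(A)$ indicates that $A$ misses some position.

| Special users in $S$ | address user $a$ | literal $p$ | guard |
|---|---|---|---|
| I. all in one group, or none | $2H$ if $\bar a\notin S$, else $H$ | $z_p(A)$ | $\kappa\mu(A)$ |
| II. several groups, no constraint | $H$ | $z_p(A)$ | $\kappa\mu(A)$ |
| III. exactly one constraint $c$ | $\eta_c(a)$ | $z_p(A)[p\in L_c]$ | $\max(0,\kappa_c-\psi_c(A))$ |
| IV. two or more constraints | 0 | 0 | 0 |

In row I, if $e\notin S$ and $A$ is doubled, the two users of the first doubled position also pay a bonus of $\frac12$ each.

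As $S$ grows, the row can only move down. Each entry is nonincreasing in $S$ and is at least the entries below it. A user who pays the bonus in $S$ also pays it in every subset containing her and her partner. So $y$ is cross-monotonic.

Next we show that $Y$ is nondecreasing. The extras total at most $2Hm+1+\eta+\kappa\le B$, so adding a special user cannot decrease $Y$. Adding an address user leaves the row unchanged, and we check each row.

- In row I, filling an empty position gains $2H$ and loses at most $\kappa$. Doubling a position leaves its total $2H$ unchanged. A loss then occurs only at the first doubling, and only for literals of the one group present. It is at most 1, and the bonus covers it.
- In row II, the gain $H$ covers the loss, which is at most $\eta+\kappa$.
- In row III, the extras total $\psi_c(A)$ if $e\notin S$, or $\max(\kappa_c,\psi_c(A))$ if $e\in S$, minus $\sum_{p\in L_c\setminus S}z_p(A)$. This is nondecreasing in $A$.
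- In row IV nothing changes.

Conditions (F1)–(F4) and equation (1) can be read from the table. Finally, order $Q$ with $f$ first, set $y(\cdot,f)=0$, and define
$$x(S,i)=y(S-f,i)+[\,i\text{ is first in }S\,]\,\bigl(K-Y(S-f)\bigr).$$
Since $Y$ is nondecreasing and at most $K$, this is a method. The last statement of the theorem follows from Lemma 2(a). □

## 4. THE STEINER TREE GAME

Take a list of floors $(T_j,u_j,\lambda_j)$ on $Q$, with $K\ge1$. Add a *witness* $w_j$ for each floor. Call the resulting set $N$ the set of *cities*, and let $n=|N|$. For $I\subseteq N$ define
$$h(I)=\begin{cases}K&\text{if }\emptyset\ne I\subseteq Q,\\ \lambda_j&\text{if }\{w_j,u_j\}\subseteq I\subseteq T_j+w_j,\\ 0&\text{otherwise.}\end{cases}$$
Every coalition of $h$ has a core allocation. Charge $K$ to any one member in the first case, and $\lambda_j$ to $u_j$ in the second. In particular, $h$ is subadditive on disjoint sets.

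**LEMMA 4.** *If the floors are feasible, then $h$ has a method. If a cross-monotonic scheme $x$ has $|x(I,I)-h(I)|\le\varepsilon$ for all $I$, then its restriction to $Q$ meets the floors within $2\varepsilon$.*

PROOF. Extend a method that meets the floors by charging $\lambda_j$ to $u_j$ in the second case, and charging nothing else. The floors make this cross-monotonic. For the second statement,
$$x(T_j,u_j)\ge x(T_j+w_j,u_j)\ge h(T_j+w_j)-h(T_j-u_j+w_j)-2\varepsilon=\lambda_j-2\varepsilon .\qquad\square$$

Let $\Omega=10n^2K$. Create a *facility* for each triple $(I_0,I_1,\gamma)$ in the list
$$(\emptyset,Q,K),\quad(\{w_j\},N,\lambda_j),\quad(\{w_j\},N-u_j,0),\quad(\{w_j,i\},N,0)\ \text{ for } i\notin T_j+w_j .$$
For nonempty $I$, the value $h(I)$ is the least $\gamma$ among the triples with $I_0\subseteq I\subseteq I_1$.

The facility has opening cost $\gamma+K|I_0|\le3K$. Its connection cost is $3\Omega-K$ to cities in $I_0$, $3\Omega$ to the rest of $I_1$, and $3\Omega+K$ to all other cities. It therefore serves $I$ at cost
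$$3\Omega|I|+\gamma+K\bigl(|I_0\setminus I|+|I\setminus I_1|\bigr).$$
Since $h\le K$ and $h$ is subadditive, the optimal facility location cost of $I$ is $3\Omega|I|+h(I)$, and one facility attains it.

Now build the graph. Join each facility to the root at its opening cost, and to each city at its connection cost. For each city create a *pair* of users. Join each of the two to the city at cost $6\Omega$, and to the root at cost $8\Omega$. Cities and facilities are Steiner nodes. Let $I(S)$ be the set of cities whose two users both lie in $S$.

**LEMMA 5.** *The cost of a coalition $S$ is $C(S)=8\Omega|S|-g(S)$, where*
$$g(S)=\Omega|I(S)|-h(I(S)).$$
*An optimal tree and a core allocation for $S$ can be found in polynomial time. If the floors are feasible, then $C$ has a method.*

PROOF. Root an optimal tree. No facility has a city as its parent, because its edge to the root is cheaper. No city has a user as its parent, because a path to the root through a facility costs less than $6\Omega$. So all users are leaves.

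Including a city costs between $3\Omega-K$ and $3\Omega+K$, and saves $2\Omega$ for each of its users in $S$. Hence exactly the cities of $I(S)$ are included. This gives the formula and the tree.

Given shares $x_i$ for $h$ on $I(S)$, charge $8\Omega-(\Omega-x_i)/2$ to each user of a city $i\in I(S)$, and $8\Omega$ to the other users. This turns core allocations into core allocations, and methods into methods. □

The game $C$ is not submodular, so Moulin's theorem [10] that mechanisms for submodular costs are cross-monotonic does not apply. The pairs take its place. We allow a small surplus for use in Section 5.

**LEMMA 6.** *Suppose a group strategyproof mechanism for $C$ always collects between $C(S)$ and $C(S)+\delta$, where $0\le\delta\le1$. Then there is a cross-monotonic scheme $x$ on $N$ with $|x(I,I)-h(I)|\le2n^2\delta$ for all $I$. Any value of $x$ can be computed from $n+1$ runs of the mechanism.*

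PROOF. Call $\varphi(S,w)=8\Omega-\xi(S,w)$ the *saving* of user $w$. The savings in $S$ total between $g(S)-\delta$ and $g(S)$.

*Step 1.* Suppose $d(S)=g(S)-g(S-w)$ is nondecreasing over the sets $S$ with $w\in S\subseteq X$. We claim that $\varphi(S,w)\le d(S)+\delta$ on these sets.

In a minimal counterexample $S$, the other users together save less than $g(S-w)-\delta$. So $w$ hurts some user $b$. By Lemma 1(b), $S-b$ is a smaller counterexample, which proves the claim.

It follows that the arrival of $w$ lowers the total saving of the others by at most $2\delta$. By Lemma 1(a), it lowers each of their savings by at most $2\delta$.

*Step 2.* Serve the pair of city $i$ alone. Let the *sentinel* $s_i$ be a member with the larger saving, which is at least $(\Omega-K-\delta)/2$. Let $a_i$ be the other member. Define
$$F(I)=\{s_k:k\in N\}\cup\{a_i:i\in I\}.$$
Step 1 applies to $s_k$ with $X=U-a_k$, where $d=0$. This gives
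$$\varphi(F(I),s_k)\le\delta\qquad\text{for }k\notin I. \tag{2}$$
Step 1 also applies to every user of $X=F(\{i\})$, since on this set $g$ is a positive multiple of the indicator that the pair of $i$ is present. Add the other sentinels one at a time to $\{s_i\}$, and likewise to $\{s_i,a_i\}$. With $\Delta=3nK$, we get
$$\varphi(F(\emptyset),s_i)\ge-2n\delta\ge-\Delta,\qquad \varphi(F(\{i\}),s_i)\ge\Omega/2-\Delta. \tag{3}$$
Applying (2) to the other sentinels, we also get
$$\varphi(F(\{i\}),\{s_i,a_i\})\ge\Omega-K-n\delta\ge\Omega-\Delta. \tag{4}$$

*Step 3.* We prove by induction on $|I|$ that $\varphi(F(I),s_i)>\delta$ for every $i\in I$. By (2), this implies that $a_i$ helps $s_i$ at $F(I)$, and so hurts nobody there. The case $|I|=1$ follows from (3).

Let $|I|\ge2$. By induction, every saving $\varphi(F(I'),w)$ is nondecreasing in $I'$ over proper subsets $I'$ of $I$. Take such an $I'$ and $k\in I'$. By (3) and (4), in $F(I')$ the sentinel $s_k$ saves at least $\Omega/2-\Delta$, each other complete pair saves at least $\Omega-\Delta$, and each remaining sentinel saves at least $-\Delta$. The total is at most $\Omega|I'|$, so
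$$\varphi(F(I'),a_k)\le\Omega/2+n\Delta=8n^2K. \tag{5}$$

Suppose $\varphi(F(I),s_i)\le\delta$ for some $i\in I$. For every $j\in I-i$ we have $\varphi(F(I-j),s_i)>\delta$. So $a_j$ hurts $s_i$ at $F(I)$, and helps nobody. By (2), this gives $\varphi(F(I),s_j)\le\delta$. Exchanging the roles of $i$ and $j$ shows that $a_i$ helps nobody either.

Thus in $F(I)$ every sentinel saves at most $\delta$. Each $a_k$ saves no more than she does in $F(I-j)$ for any $j\in I-k$, so by (5) she saves at most $8n^2K$. The total is at most $n\delta+8n^2K|I|$. This is less than $\Omega|I|-K-\delta\le g(F(I))-\delta$, a contradiction.

*Step 4.* Every saving $\varphi(F(I),w)$ is therefore nondecreasing in $I$. Hence
$$x(I,i)=\Omega-\varphi(F(I),\{s_i,a_i\})$$
is cross-monotonic. By (2) and (3), each sentinel of a city outside $I$ saves between $-2n\delta$ and $\delta$. So $x(I,I)$ is within $2n^2\delta$ of $h(I)$. Finding the sentinels takes $n$ runs, and evaluating $x(I,\cdot)$ takes one more. □

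**THEOREM 7.** *There are a constant $\gamma>0$ and a family of Steiner tree games, each of size polynomial in its number $n$ of users, with the following properties.*

1. *For every coalition, an optimal tree and a core allocation can be computed in polynomial time.*
2. *Every game has a cross-monotonic method, and hence a budget balanced, group strategyproof mechanism.*
3. *Any deterministic algorithm that implements a budget balanced, group strategyproof mechanism on every game of the family computes a function that is **EXP**-hard under Turing reductions. No such algorithm runs in time $2^{n^\gamma}$.*

PROOF. Fix an **EXP**-complete language $L$. For each input $\omega$, take the system of Lemma 2(b), its floors, and the game built above. The algorithm may be given $\omega$ along with the graph. The floors are feasible by Theorem 3(b), so Lemma 5 gives the first two properties.

Take any mechanism as in the third property. Lemma 6 with $\delta=0$, followed by Lemma 4, gives a method that meets the floors. By Theorem 3(a), one share of this method equals $B+[\omega\in L]$. So polynomially many runs of the mechanism decide $L$.

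By the time hierarchy theorem, $L$ cannot be decided in time $2^{|\omega|^{\gamma'}}$ for some $\gamma'>0$. Since $n$ is polynomial in $|\omega|$, the bound follows. □

**COROLLARY 8.** *Deciding whether a Steiner tree game has a budget balanced, group strategyproof mechanism is **EXP**-hard. Deciding whether it has a cross-monotonic method is **EXP**-complete.*

PROOF. By Lemmas 4–6, for our games both properties are equivalent to feasibility of the floors. The methods of any Steiner tree game are the solutions of a linear program of exponential size. □

**Remark:** The facility location game above is metric, and every coalition has a nonempty core. By [5], its cost function is therefore the optimum of the standard linear relaxation, and it has the covering property of [8, Section 5]. By Lemma 4, it has a method iff the floors are feasible. The covering property was known not to suffice for cross-monotonicity [7]. We now see that no condition testable in polynomial time can replace it, even for these games.

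## 5. APPROXIMATE BUDGET BALANCE

Errors can grow exponentially along the computation in Lemma 2. They grow only linearly when the machine uses maxima and averages.

**THEOREM 9.** *There are a constant $c$ and a family of Steiner tree games, of size polynomial in the number $n$ of users and with properties 1 and 2 of Theorem 7, on which implementing any $(1+n^{-c})$-budget balanced, group strategyproof mechanism is **PSPACE**-hard under Turing reductions.*

PROOF. Let $L$ be **PSPACE**-complete. Shamir's interactive proof [17] has public coins and perfect completeness. So $L$ and its complement each have a machine that uses only maxima and averages and halts within polynomially many steps, say $\tau$. Its initial value is 1 on members and at most $\frac12$ on nonmembers.

Encode both machines, and require their initial unknowns to satisfy $Z+Z'\le\frac32$. The true values give a solution.

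In an $\varepsilon$-solution, each step of the computation loses at most $2\varepsilon$. So each initial unknown is at least its value minus $2(\tau+1)\varepsilon$. For $\varepsilon\le1/(20(\tau+1))$, it follows that $Z>\frac34$ iff $\omega\in L$.

Build the game as before. All costs are bounded by a polynomial in $n$. For large $c$, the surplus $\delta$ is therefore smaller than any required inverse polynomial. Lemma 6, Lemma 4 and Theorem 3(a) now let us evaluate such an $\varepsilon$-solution. □

We leave open whether a constant factor version of Theorem 9 holds.

## 6. THE MINIMUM SPANNING TREE GAME

We will show that the demand that one user pay her full distance to the root can impose an arbitrary list of floors. First we put the list in a two-sided form. Scale it so that $K=1$.

Add a user $o$, and replace the list by the floors
$$(Q+o,\,o,\,\tfrac12),\qquad(\{u,o\},\,u,\,\tfrac12)\ \text{ for }u\in Q,\qquad(T+o,\,u,\,\lambda/2)\ \text{ for each old floor }(T,u,\lambda).$$
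A method $x$ meeting the new floors charges $o$ exactly $\frac12$ whenever she is present and not alone. So $2x(S+o,\cdot)$ meets the old floors.

Conversely, given a method meeting the old floors, let $x_1$ extend it by charging $o$ only when she is alone. Let $x_2$ charge everything to the first user in an order that starts with $o$. Then each new floor is met by $x_1/2$ or by $x_2/2$.

Take two disjoint copies of $Q+o$ as the *red base users*. For each new floor create two *blue base users* $\beta^1,\beta^2$ and two *tests*, one for each $s\in\{1,2\}$. Test $j$ consists of a red floor $(T_j,u_j,\lambda_j)$, which is copy $s$ of the given floor, and the blue floor
$$(T'_j,u'_j,\lambda'_j)=(\{\beta^1,\beta^2\},\,\beta^s,\,\tfrac12).$$
Call $u_ju'_j$ a *bridge*. We need only the following three properties, in which methods are for the public good of cost 1.

- **(P1)** $|T_j|,|T'_j|\ge2$ and $\lambda_j,\lambda'_j\le\frac12$. The only bridge between $T_j$ and $T'_j$ is $u_ju'_j$.
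- **(P2)** If the original list is feasible, there are methods $x_1,x_2$ on the red base users such that every red floor is met by $x_1/2$ or by $x_2/2$. The same holds for blue.
- **(P3)** If methods $x,x'$ on the red and blue base users satisfy $x(T_j,u_j)+x'(T'_j,u'_j)\ge\lambda_j+\lambda'_j$ for every test, then the original list is feasible.

For (P2), let the first red copy pay whenever it has a member present, and the second otherwise. For blue, charge the first user in some order, or in its reverse. For (P3), add the inequalities of the two tests of a floor. The two blue shares total 1, so the average of the restrictions of $x$ to the two copies meets the floor.

For each test add a red *gate* $t_j$ and a red *spoiler* $c_j$, and also a blue gate $t'_j$ and a blue spoiler $c'_j$. Add an uncolored user $v$, and let $r$ be the root. Put $\ell_j=\frac12+\lambda_j$ and $\ell'_j=\frac12+\lambda'_j$.

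The edge costs are as follows. Each rule also applies with the colors exchanged and with $r$ and $v$ exchanged.

1. The root is at cost 1 from red base users and red spoilers. It is at cost 2 from all other users, including $v$.
2. The edges $c_jt_j$ and $c_ju_j$ cost $\ell_j$. All other edges between red users cost 0.
3. The edges $t_jt'_j$ and $c_jt'_j$ cost 1.
4. Edges from $t_j$ to $T'_j$, and from $c_j$ to $T'_j-u'_j$, cost 2. So do edges between red and blue base users, except bridges.
5. All other edges between red and blue users cost 0.

Let $S$ be a set of colored users, with red part $R$ and blue part $R'$. Call $S$ *fused* if it contains a red–blue edge of cost 0. Call it *linked* if it is not fused but contains a red–blue edge of cost 1. Otherwise call it *separate*.

In a linked set, the edge of cost 1 belongs to a unique test $j$, and
$$R\subseteq T_j\cup\{t_j,c_j\},\qquad R'\subseteq T'_j\cup\{t'_j,c'_j\}.$$
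Say that red is *triggered* if $R$ contains $u_j$ or $c_j$, and likewise for blue. At most one color is triggered, since otherwise $S$ would be fused.

Call $R$ *bare* if it is nonempty and consists only of gates. Let $I$ be the set of users of $R$ that are not spoilers. Call $I$ *stranded* if it is nonempty, $R$ contains a spoiler, and no edge of cost 0 joins $I$ to $S\setminus I$. In that case $I\subseteq\{t_j,u_j\}$ for every $c_j\in R$, and the *gap* of $R$ is $\min_{c_j\in R}\ell_j$. Otherwise the gap is 0. The same terms apply to blue. Define
$$D(S)=M(S)+\operatorname{gap}(R)+\operatorname{gap}(R')+[R\text{ bare}]+[R'\text{ bare}],$$
where $M(S)$ is the number of colors present if $S$ is separate, 1 if it is linked, and 0 if it is fused.

**LEMMA 10.** $C(S+v)=D(S)+2$, *and* $C(S)=D(S)+[R'\text{ contains a user who is not a gate}]$.

PROOF. The cost of a minimum spanning tree is $\int_0^2(k_\theta-1)\,d\theta$, where $k_\theta$ counts the components under edges of cost at most $\theta$.

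By (P1) and the cost rules, every blue user joined at cost 0 to $t_j$ or $u_j$ is also joined at cost 0 to $c_j$. Hence $R$ lies in one zero-cost component of $S$, unless $I$ is stranded. A stranded $I$ joins the spoilers when $\theta$ reaches the gap. The same holds for blue.

The interval $[0,1)$ therefore contributes the number of colors, minus $[S\text{ fused}]$, plus the two gaps. It contributes 1 more if $v$ is present.

On $[1,2)$ each color is connected, and the two colors are joined unless $S$ is separate. With $v$, this interval contributes
$$[S\text{ separate}]+[R\text{ bare}]+[R'\text{ bare}].$$
Without $v$, it contributes $[R\text{ bare}]+[S\text{ separate and }R'\ne\emptyset]$. Adding the contributions gives both formulas. □

**LEMMA 11.** *If a cross-monotonic scheme $\xi$ with $\xi(S,S)=C(S)$ for all $S$ has $\xi(U,v)=2$, then the floors are feasible.*

PROOF. Since $C(\{v\})=2$, the user $v$ pays 2 in every coalition containing her. So $x(S,i)=\xi(S+v,i)$ is cross-monotonic and distributes $D$. On the base users of either color, it is a method for the public good of cost 1.

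Fix a test $j$. Let $R_0=T_j-u_j+t_j$, let $R'_0=T'_j-u'_j+t'_j$, and let $S_0=R_0\cup R'_0$. The sets
$$S_0,\qquad S_0+u_j,\qquad R'_0+c_j,\qquad R'_0\cup\{t_j,u_j\}$$
are all linked and have $D=1$. On the other hand, $D(R'_0\cup\{t_j,u_j,c_j\})=1+\ell_j$.

In this last set, the users of $R'_0+c_j$ pay at most 1. So $t_j$ and $u_j$ together pay at least $\ell_j$ there, and hence also in $R'_0\cup\{t_j,u_j\}$. It follows that $R'_0$ pays at most $1-\ell_j$ in $R'_0\cup\{t_j,u_j\}$, and hence also in $S_0+u_j$. Therefore
$$x(T_j,u_j)\ge x(S_0+u_j,u_j)\ge\ell_j-x(S_0,R_0).$$
Symmetrically, $x(T'_j,u'_j)\ge\ell'_j-x(S_0,R'_0)$. Add the two inequalities, use $x(S_0,S_0)=1$, and apply (P3). □

**LEMMA 12.** *If the floors are feasible, then some method for $C$ charges $v$ exactly 2 in $U$.*

PROOF. It suffices to give a method for $D$. When $v$ is present, she pays 2 and the others follow this method. When she is absent, the blue users who are not gates split an additional 1 equally. By Lemma 10, the result is a method for $C$.

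We describe the red shares; the blue shares are symmetric. For each test $j$, use (P2) to choose $\rho_j\in\{x_1,x_2\}$ with $\rho_j(T_j,u_j)\ge2\lambda_j$.

Red's part of $M(S)$ is $[R\ne\emptyset]$ if $S$ is separate, and 0 if $S$ is fused. If $S$ is linked by test $j$, red's part is $\ell_j$ when red is triggered, $1-\ell'_j$ when blue is triggered, and $\frac12$ otherwise. The red and blue parts total $M(S)$. Red also pays its own gap and bareness terms.

*(a) $R$ contains spoilers.* They split red's part equally. A single stranded user pays the gap. If $I=\{t_j,u_j\}$ is stranded, then $t_j$ pays $\frac12$ and $u_j$ pays $\lambda_j$. Everyone else pays 0.

*(b) $R$ contains no spoiler.* If $R$ is bare, its gates split 1 equally. In addition, red's part is divided as follows.

- If $S$ is linked by test $j$, then $u_j$ pays $\lambda_j$ if present. The gate $t_j$ pays the rest, which is at most $\frac12$.
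- If $S$ is separate and $R$ has no gate, we use $(x_1+x_2)/2$.
- If $S$ is separate and $R$ consists of one gate $t_j$ and some base users, then $t_j$ pays $\frac12$ and the base users follow $\rho_j/2$.
- In the other separate cases, the gates split 1 equally.

We check cross-monotonicity for $S\subseteq S^+$. As a set grows, it passes from separate to linked to fused, possibly skipping a stage. While it is linked, its test does not change and a triggered color stays triggered. In particular, the shares of spoilers never increase.

Suppose $S^+$ falls under (b), so that $S$ does too. The bareness payments do not increase. A base user passes through the shares $(x_1+x_2)/2$, then $\rho_j/2$, then $\lambda_j$ or 0, then 0. She can pay $\lambda_j$ only if she is $u_j$ and all red base users present lie in $T_j$. By the choice of $\rho_j$, her share does not increase.

Apart from bareness, a gate in a separate set pays 1 if it is all of $R$, pays $\frac12$ if it is the only gate and has company, and otherwise pays the reciprocal of the number of gates. In a linked set it is the only red gate, and it pays $\frac12$ until blue is triggered, and no more after that. In a fused set it pays 0. So its share does not increase either.

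Suppose $S^+$ falls under (a). Besides the spoilers, only stranded users pay in $S^+$, so consider such a user who lies in $S$.

If $S$ has a red spoiler, she is stranded in $S$ as well. If she was the only stranded user in $S^+$, the gap in $S$ is at least as large. If she was in a stranded pair $\{t_j,u_j\}$, she now pays either the same amount or $\ell_j$.

If $S$ has no red spoiler, then $S$ is not fused, and its red part is $\{u_j\}$, $\{t_j\}$ or $\{t_j,u_j\}$ for some $j$. In the first case $S$ is separate, and in the second its red part is bare. In both she pays at least 1. In the third case $t_j$ pays $\frac12$, and $u_j$ pays $\frac12$ or $\lambda_j$. In every case she pays at least her share in $S^+$. □

**THEOREM 13.** *It is **EXP**-complete to decide, given a minimum spanning tree game, a user $v$ and a number $\lambda$, whether some cross-monotonic method charges $v$ at least $\lambda$ in the grand coalition. This holds even if all edge costs lie in $[2,4]$, and so satisfy the triangle inequality, and $\lambda$ is the distance from $v$ to the root.*

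PROOF. The problem is a linear program of exponential size. For hardness, add 2 to every edge cost above. This adds $2|S|$ to each $C(S)$, and corresponds to adding 2 to every share. Lemma 11 does not assume nonnegative shares. So by Lemmas 11 and 12, some method charges $v$ her distance 4 iff the floors are feasible. Now apply Theorem 3. □

We leave open the complexity of the smallest share of a single user.

## 7. CORNER POINTS OF THE POLYTOPE OF METHODS

Let $\Pi_n$ be the polytope of methods for the public good of cost 1 on $n$ users. This cost function is nondecreasing, submodular, and depends only on cardinality. The corner points identified in [8] are the incremental methods, which here have all their shares in $\{0,1\}$.

**THEOREM 14.** *The largest denominator of a share at a corner point of $\Pi_n$ is $2^{2^{\Theta(n)}}$.*

PROOF. The upper bound follows from Cramer's rule, since $\Pi_n$ is defined by a system with coefficients $0,\pm1$ in $n2^{n-1}$ variables.

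For the lower bound, take a binary counter that runs for $\tau=2^{\Omega(m)}$ steps on $m$ cells and then accepts. Give each nonhalting state the operation $a/2$, so that the initial value is $2^{-\tau}$. The resulting floors have $n=O(m)$ users, and there are $d=O(m^2)$ of them. Divide all numbers by $K$. By Theorem 3, the minimum of one particular share over the points of $\Pi_n$ that meet the floors is $(B+2^{-\tau})/K$. Its denominator is at least $2^\tau$.

Write this minimization as a linear program in the weights of a convex combination of corner points. Apart from nonnegativity it has $d+1$ constraints. So an optimal basic solution is determined by a square subsystem of order at most $d+1$.

Suppose all shares at corner points have denominators at most $E$. Then the entries of this subsystem, its right side, and the relevant objective coefficients have a common denominator $\Lambda\le2KE^{(d+2)^2}$. By Cramer's rule, the optimum has denominator at most $(d+1)!\,\Lambda^{d+2}$. Therefore
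$$\log E\ge\tau/m^{O(1)}=2^{\Omega(n)}.$$

Finally, $\Pi_{n+1}$ projects onto $\Pi_n$, because a new user can be charged only when she is alone. So every corner point of $\Pi_n$ extends to a corner point of $\Pi_{n+1}$, and the bound holds for all large $n$. □

Thus no description of the corner points can allow their shares to be written as fractions in polynomial time. It would be interesting to know whether the same holds for every strictly concave function of the cardinality.
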